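# A computational threshold for response-specific Bayesian variable selection under orthogonal design, assuming hardness of learning with errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* Canida et al. (2022) introduced a spike-and-slab model that decides which of $q$ correlated responses each predictor affects. For orthogonal designs they stated a closed form for the posterior, but that form treats each response in isolation. We ask how much of the true posterior an efficient method can recover. We take an orthogonal design, a known response covariance $\Sigma$ and slab variance $s^2$, a sample size $n$ polynomial in $q$, and data drawn from the model. If $ns^2\ge q^{2+\epsilon}$, the inclusion probabilities can be approximated in polynomial time for every $\Sigma$. If $q^\epsilon\le ns^2\le q^{2-\epsilon}$ and there are at least $q^2$ groups of predictors, this is impossible for some $\Sigma$, under the learning with errors assumption. In the same range we give a one-predictor example in which the exact posterior median makes no selection error with high probability. Under the same assumption, no efficient selector in that example improves on the error bound of the closed form by more than a factor of order $\sqrt{\log(ns^2)}$.

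## 1. Introduction

Orthogonal design is the usual starting point for the theory of spike-and-slab priors. With one response, the posterior median is a thresholding rule (Johnstone and Silverman, 2004), and the posterior can be computed exactly even when the sparsity level has a prior (Castillo and van der Vaart, 2012). Xu and Ghosh (2015) carried the thresholding property over to grouped predictors. Liquet et al. (2017) carried it over to several responses that share their predictors.

In multi-trait fine mapping, a variant often affects only some of the traits. Canida et al. (2022) therefore gave each predictor–response pair its own indicator, in the manner of Kuo and Mallick (1998). For orthogonal designs they stated a thresholding formula for each coefficient, and deduced selection consistency from it in fixed dimension. Their formula conditions on one response at a time. When responses are correlated, the true posterior of a single predictor is a mixture over $2^q$ subsets. The natural improvement would be a tractable formula, or at least an algorithm, for this posterior.

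In this paper we locate the signal strength at which such an improvement is possible. We keep the orthogonal design, treat $\Sigma$ and $s^2$ as known, and let all dimensions be polynomial in $q$. There are three results.

1. If $ns^2\ge q^{2+\epsilon}$, a polynomial-time algorithm approximates the posterior for every $\Sigma$, with high probability under the model.
2. If $q^\epsilon\le ns^2\le q^{2-\epsilon}$ and there are at least $q^2$ groups, no such algorithm exists unless learning with errors (LWE) is easy. The hard data sets are ordinary draws from the model.
3. In the same range there is a one-predictor example where the exact posterior median is selection consistent. Under LWE, every efficient selector there mislabels at least a constant times $q/\sqrt{ns^2}$ responses. The closed form is within a factor $O(\sqrt{\log (ns^2)})$ of this.

Section 2 reviews the model and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 discusses their limits. Proofs are in the Supplement.

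## 2. Review of the multivariate indicator selection model

There are $p$ predictors in $G$ groups. The model of Canida et al. (2022) is

$$
\begin{gathered}
\mathbf Y\sim MN_{n\times q}(\mathbf{XB},\mathbf I_n\otimes\Sigma),\qquad \mathbf B=\mathbf Z\odot\mathbf b,\qquad \vec b_{gj}\sim N_q(0,s^2\Sigma),\\
z_{gj,k}=\alpha_g\gamma_{gj}\omega_{gj,k},\quad \alpha_g\sim\mathrm{Bern}(\pi^{(\alpha)}),\quad\gamma_{gj}\sim\mathrm{Bern}(\pi_g^{(\gamma)}),\quad\omega_{gj,k}\sim\mathrm{Bern}(\pi_{gj}^{(\omega)}),
\end{gathered}\tag{2.1}
$$

with independent uniform priors on the $\pi$'s. As in their Section 3.3, we assume that $\mathbf X^T\mathbf X=n\mathbf I_p$ and that $\Sigma\succ0$ and $s^2$ are given. Put $\lambda=ns^2$.

We call a row $z$ of $\mathbf Z$ a *pattern*, and response $k$ *active* if $z_k=1$. A predictor is *on* if $\alpha_g\gamma_{gj}=1$. Given which predictors are on, their patterns are independent with law $\Pi_0(z)=1/\{(q+1)\binom q{|z|}\}$.

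The matrix $\mathbf X^T\mathbf Y/\sqrt n$ is sufficient. Given $\mathbf Z$, its rows are independent and of the form

$$
W=e+\sqrt\lambda\,z\odot b,\qquad e,b\ \text{independent }N_q(0,\Sigma).\tag{2.2}
$$

The *subset PIP* of a set of responses is the posterior probability that all of them are active for a given predictor. For a single response we call it the *response-specific PIP*.

Conditioning on $W_k$ alone, with a fixed prior inclusion probability $\pi^*\in(0,1)$, gives the inclusion odds

$$
\frac{l_k}{1-l_k}=\frac{\pi^*}{1-\pi^*}(1+\lambda)^{-1/2}\exp\Big\{\frac{\lambda W_k^2}{2(1+\lambda)\Sigma_{kk}}\Big\}.
$$

This is the formula of Canida et al., after correcting the sign of the power of $1+\lambda$ and a factor $1/2$ in the exponent. We call the resulting median the *closed form*.

The closed form is nonzero exactly when $l_k\Phi\big(|W_k|\sqrt{\lambda/\{(1+\lambda)\Sigma_{kk}\}}\big)>1/2$. As $\lambda\to\infty$, this means that $W_k^2/\Sigma_{kk}$ exceeds a threshold $\log\lambda+O(1)$. A false inclusion then has probability $O(\lambda^{-1/2})$, and a false exclusion has probability $O(\sqrt{\log\lambda/\lambda})$. So for every $\Sigma$ and $z$ in (2.2),

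$$
\mathrm E(\text{number of errors of the closed form})=O\big(q\sqrt{\log\lambda/\lambda}\big).\tag{2.3}
$$

## 3. A computational threshold for selection with correlated responses

### 3.1 The setting

Let $q\to\infty$ with $p\le n\le q^a$ and $\lambda\le q^a$ for a constant $a$. Fix $\epsilon\in(0,1)$. An *efficient* procedure is a randomized circuit of size polynomial in $q$ that reads polynomially many digits of $(\Sigma,\mathbf X,\mathbf Y)$. As is customary, we describe algorithms and reductions in real arithmetic.

**Assumption (LWE).** Fix any constant $K'\ge2$, and let $Q\in[\ell^{K'},2\ell^{K'}]$ be prime. Draw a secret $\mathbf s$ uniformly from $\mathbb Z_Q^\ell$. Consider polynomially many independent samples
$$(\mathbf c,\ \langle\mathbf c,\mathbf s\rangle/Q+N(0,\ell/Q^2)\bmod1),$$
with $\mathbf c$ uniform on $\mathbb Z_Q^\ell$. No circuit of size polynomial in $\ell$ distinguishes them from uniform samples on $\mathbb Z_Q^\ell\times[0,1)$ with non-negligible advantage.

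This is the standard assumption with polynomial modulus. Regev (2009) based it on the quantum hardness of worst-case lattice problems.

### 3.2 Computing the posterior above the threshold

For a set $D$ of $t$ responses, let $\chi_D=W_D^T\Sigma_{DD}^{-1}W_D$. Whatever $\Sigma$ is, this statistic has law $\chi_t^2$ when all of $D$ is inactive. It has law $(1+\lambda)\chi_t^2$ when all of $D$ is active.

Call $D$ *quiet* if $\chi_D\le q^{\epsilon/2}$. Call a pattern on the first $k$ responses *valid* if every $t$-set of its zeros is quiet and no $t$-set of its ones is quiet.

> **Algorithm 1.** Posterior computation by listing valid patterns.
> 1. For each predictor, start with the empty pattern.
> 2. For $k=1,\dots,q$, extend each retained pattern by 0 and by 1, and keep the valid extensions.
> 3. Compute the posterior of (2.1) conditional on every pattern lying in its final list.

**Theorem 3.1 (Tractability).** *Suppose $\lambda\ge q^{2+\epsilon}$ and fix $L>0$. For a suitable constant $t$, Algorithm 1 uses polynomially many operations and has the following property for large $q$. For every $\Sigma\succ0$ and every grouping, with probability at least $1-q^{-L}$ under (2.1), it approximates the posterior within $q^{-L}$ in total variation. Any subset PIP, and any value of the posterior distribution function of a coefficient, is then available to that accuracy in polynomially many operations.*

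The proof is in Section S1.

### 3.3 Hardness below the threshold

From now on $q=2m$ is even and $q^\epsilon\le\lambda\le q^{2-\epsilon}$. Fix $\pi\in(1/2,1)$, and put $p_1=1-(1-\pi)^2$ and $p_0=1-\pi^2$, so that $p_0<p_1$. For a small constant $\delta$ and a large constant $K$, both chosen in the proofs, set

$$
\mu=m/\sqrt\lambda,\qquad r=\lfloor\delta\mu/\log q\rfloor,\qquad d=\lfloor p_1m\rfloor-2r,\qquad\eta=q^{-K}.
$$

Let $H$ be an $(m-d)\times d$ matrix with independent $N(0,1/d)$ entries. Arrange the responses in pairs $(i,1),(i,2)$ for $i\le m$, and define

$$
\Sigma=FF^T\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+\eta^2I_q,\qquad F=\begin{pmatrix}I_d\\H\end{pmatrix}.\tag{3.1}
$$

This is a factor model in which the two responses of a pair have the same loadings. Its condition number is $O(q^{2K})$ with probability tending to one. All probabilities below include the draw of $H$.

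**Theorem 3.2 (Hardness on data from the model).** *Assume LWE, $q^\epsilon\le\lambda\le q^{2-\epsilon}$ and $G\ge q^2$. Draw $\Sigma$ from (3.1), and then draw the parameters and data from (2.1). Every efficient procedure has probability $o(1)$ of completing either of these tasks:*

*(i) returning all response-specific PIPs to within $1/3$;*

*(ii) returning the support of the posterior median.*

Under LWE, Theorems 3.1 and 3.2 show that the exponent 2 is sharp for computing PIPs.

### 3.4 How far the closed form can be improved

Call the first $d$ pairs *base pairs* and the others *check pairs*. Under a pattern $z$, each pair has type 00, mixed or 11. For $h\in\{0,1\}$, let $A_h(z)$ be the set of pairs containing the label $h$.

Let $\mathcal Z$ be the set of patterns satisfying two conditions:

- $r\le|A_1(z)|-d\le3r$.
- Among the base pairs, and among the check pairs, the count of each type is within $m^{2/3}$ of its mean under independent $\mathrm{Bern}(\pi)$ labels.

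Let $\nu$ be the law of independent $\mathrm{Bern}(\pi)$ labels conditioned on $\mathcal Z$.

**Theorem 3.3 (Error rate of efficient selectors).** *Let $p=1$ and $q^\epsilon\le\lambda\le q^{2-\epsilon}$. Draw $\Sigma$ from (3.1), $z$ from $\nu$, and $W$ from (2.2).*

*(i) The posterior median of model (2.1) has support $z$ with probability tending to one.*

*(ii) Under LWE, every efficient selector mislabels at least $cq/\sqrt\lambda$ responses with probability tending to one. Here $c>0$ depends only on $\pi$.*

*(iii) Some efficient selector makes $O(q/\sqrt\lambda)$ errors in expectation.*

*If $\lambda\le q^{1-\epsilon}$, the same holds with $\nu$ replaced by independent $\mathrm{Bern}(\pi)$ labels.*

With independent labels, any example satisfying (i) needs a polynomially large condition number.

**Proposition 3.4.** *In (2.2), let the labels be independent $\mathrm{Bern}(\pi)$, let $\lambda\ge1$, and let $\Sigma$ be a correlation matrix with condition number $\kappa$. If $\kappa^3\lambda=o(q^2)$, every selector, efficient or not, recovers $z$ with probability $o(1)$.*

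Sections S2–S5 prove these results.

**REMARKS:**

1. For one predictor, (2.3) shows that the closed form is selection consistent for every $\Sigma$ and $z$ once $\lambda\gg q^2\log q$. By Theorem 3.3 and LWE, no efficient rule lowers the exponent 2, even on problems that the exact posterior median solves.

2. The hard range is compatible with the conditions $\sqrt n s^2\to\infty$ and $\log(s^2)/n\to0$ of Canida et al. An example is $n=p=G=q^2$ with $s^2=q^{-1/2}$. The hypotheses of Theorem 3.2 force $s^2\to0$, whereas Theorem 3.3 also allows fixed $s^2$.

3. The construction exploits the fact that slab and noise share the covariance $\Sigma$. Active and inactive responses then follow two linear regressions on the same loadings. In about $\mu$ pairs it is unclear which response follows which regression. About $r$ accurate linear equations settle all these choices, but solving them is hard.

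## 4. Other related results

- **Computation for Bayesian variable selection.** Yang et al. (2016) showed that posterior concentration need not imply rapid mixing of a particular Markov chain. Kumar et al. (2025) gave efficient spike-and-slab samplers under restricted isometry conditions. Both papers treat one response. Theorem 3.2 covers all efficient methods.

- **Hardness of sparse regression.** Natarajan (1995), Zhang et al. (2014) and Gupte et al. (2024) obtained hardness from the design matrix, the last through lattice problems. Here the design is orthogonal and the hard patterns are dense.

- **Hardness of posterior sampling.** Gupta et al. (2024) proved cryptographic hardness for a prior built from a one-way function. Our prior is prescribed by (2.1), and we choose only $\Sigma$.

- **Borrowed techniques.**
  - Yi et al. (2014) used duplicated coordinates and a summing row to prove worst-case NP-hardness of mixed linear regression. The matrix (3.1) is a random version of that arrangement.
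  - Replacing a random matrix by an indistinguishable one that loses information is due to Peikert and Waters (2008) and Goldwasser et al. (2010).
  - The listing step of Algorithm 1 is the sparse–dense partition argument of Feder et al. (2003).

We know of no earlier matching upper and lower bounds for posterior computation with response-specific indicators.

## 5. Discussion

Response-specific indicators change the computational character of the orthogonal model. With shared indicators each predictor has two patterns, and the posterior is explicit. With separate indicators and arbitrary $\Sigma$, tractability begins at $ns^2=q^{2+o(1)}$, assuming LWE and $ns^2\ge q^\epsilon$.

The lower bounds are asymptotic and concern specially chosen covariances. They do not affect studies with a handful of traits, where all patterns can be enumerated. They do show that a general method for many traits needs strong signals or assumptions on $\Sigma$. We have not treated unknown $\Sigma$, or the complexity of computing PIPs when the condition number is bounded.

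# Supplementary Material

Throughout, $q$ is sufficiently large.

## S1. Proof of Theorem 3.1

*The lists are short.* Take two valid patterns on the same responses. Fewer than $t$ responses are 0 in the first and 1 in the second, since a $t$-set of them would be both quiet and not quiet. So the two patterns differ in fewer than $2t$ places, and each list has at most $(q+1)^{2t}$ members.

A prefix of a valid pattern is valid. Hence Step 2 finds all valid patterns, in $q^{O(t)}$ operations per predictor.

*The lists contain the truth.* Since $P(\chi_t^2\le x)\le x^{t/2}$, the true pattern of a given predictor is invalid with probability at most

$$
q^tP(\chi_t^2>q^{\epsilon/2})+q^t(q^{\epsilon/2}/\lambda)^{t/2}\le2q^{-\epsilon t/4}.
$$

Choose $t$ so that $2pq^{-\epsilon t/4}\le q^{-2L}$. The posterior mass outside the product of the lists then has expectation at most $q^{-2L}$. Markov's inequality gives the total variation bound.

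*Step 3 is polynomial.* Let $\mathcal L_{gj}$ be the list of predictor $gj$. Let $f_{gj}(z)$ be the Gaussian density (2.2) of its row under pattern $z$. Define

$$
I^0_{gj}=f_{gj}(0)1\{0\in\mathcal L_{gj}\},\qquad I^1_{gj}=\sum_{z\in\mathcal L_{gj}}\Pi_0(z)f_{gj}(z),
$$

$$
I^0_g=\prod_jI^0_{gj},\qquad I^1_g=\int_0^1\prod_j\{(1-x)I^0_{gj}+xI^1_{gj}\}\,dx.
$$

The normalizing constant of the restricted posterior is $\int_0^1\prod_g\{(1-x)I^0_g+xI^1_g\}\,dx$. All integrands are polynomials of degree at most $p$.

Replacing one list by a single member gives the marginal weight of that member. Given its pattern, a row of $\mathbf B$ has an explicit Gaussian posterior. Subset PIPs and distribution functions are therefore sums over one list. ∎

## S2. Representation of the example

Let $u^0,v$ be independent $N(0,I_d)$ vectors. Put $u^1=u^0+\sqrt\lambda v$ and $\xi^h=Fu^h$. Under (3.1), equation (2.2) becomes

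$$
W_{ij}=\xi_i^{z_{ij}}+\eta\sqrt{1+\lambda z_{ij}}\,\zeta_{ij},
$$

with independent standard normal $\zeta_{ij}$. Note that $q^{\epsilon/2}/2\le\mu=o(m)$.

Under Bernoulli labels, $|A_1|\sim\mathrm{Bin}(m,p_1)$. It equals $d+2r$ with probability of order $m^{-1/2}$. The conditions on type counts fail with probability $e^{-\Omega(m^{1/3})}$. Hence $P(\mathcal Z)=\Omega(q^{-1/2})$. If $\lambda\le q^{1-\epsilon}$, then $r\gg\sqrt m$ and $P(\mathcal Z)\to1$.

Since $\pi^{|z|}(1-\pi)^{q-|z|}\le1/\binom q{|z|}$, we obtain

$$
\Pi_0\ge\theta\nu,\qquad\theta=\Omega(q^{-3/2}).\tag{S1}
$$

We use two facts about an $N_1\times N_2$ standard Gaussian matrix $\mathsf G$ with $N_1\le N_2$.

**(G1)** With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt{N_1}+x$ of $\sqrt{N_2}$ (Davidson and Szarek, 2001).

**(G2)** If $N_1\ge2$ and $N_2-N_1\ge2$, then
$$\mathrm E\|\mathsf G^+\|_F^2=\frac{N_1}{N_2-N_1-1},\qquad \mathrm E\|\mathsf G^+\|\le\frac{3\sqrt{N_2}}{N_2-N_1}.$$
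Also, for a fixed matrix $\mathsf S$ and a standard Gaussian matrix $\mathsf G'$ with $k$ columns, $\mathrm E\|\mathsf{SG}'\|\le\|\mathsf S\|\sqrt k+\|\mathsf S\|_F$ (Halko et al., 2011, Propositions 10.1 and 10.2).

## S3. Proof of Theorem 3.3(ii)

We choose $\delta$ in terms of $\pi$ alone. The argument holds for every constant $K\ge3$.

### Step 1: hidden signs

For a mixed base pair $i$, let $\tilde u_i$ consist of its inactive response followed by its active response. The vector $u_i=(u_i^0,u_i^1)^T$ has covariance
$$V=\begin{pmatrix}1&1\\1&1+\lambda\end{pmatrix},\qquad \det V=\lambda,\qquad \|V^{-1}\|\le3.$$
The vector $\tilde u_i$ has covariance $V+\eta^2\mathrm{diag}(1,1+\lambda)$. Its density is therefore between two constant multiples of $\lambda^{-1/2}$ on $[-2,2]^2$. Gaussian regression gives $u_i=R\tilde u_i+\rho_i$, where $R=I_2+o(1)$ and $\rho_i$ is independent of $\tilde u_i$.

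Let $T$ be the set of mixed base pairs with one response in $[1,2]$ and the other in $[-2,-1]$. With probability tending to one, $c_1\mu\le|T|=O(\mu)$, where $c_1=c_1(\pi)>0$. For $i\in T$, put $x_i=1$ if the positive response is the active one, and $x_i=-1$ otherwise.

Let $\mathcal G$ consist of:

- the set $T$ and the labels outside $T$;
- all responses of base pairs;
- the residuals $\rho_i$ for $i\in T$;
- the values $u_i^h$ for base pairs $i\in A_h\setminus T$, for $h=0,1$.

Put $O_h=\{1,\dots,d\}\setminus A_h$. The set $\mathcal Z$ depends only on the types of the pairs, so both orientations of a mixed pair are equally likely a priori. Consequently, given $\mathcal G$, the following hold.

- The $x_i$ are independent. Each value has probability at least a positive absolute constant.
- Up to known shifts, $u_T^h=\Lambda_hx$. Here $\Lambda_h$ is a known diagonal matrix whose diagonal entries have absolute values in $[1/2,3]$.
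- Up to known shifts, $u^h_{O_h}=\sigma_hg^h$, where $\sigma_0^2=\lambda/(1+\lambda)$ and $\sigma_1^2=\lambda$. The vectors $g^0,g^1$ are independent standard normal and independent of $x$.

### Step 2: the information in the check pairs

Let $H^h$ be the rows of $H$ belonging to check pairs in $A_h$. Subscripts denote columns. The inactive check responses can be simulated from $H^0u^0$. Because $1+\lambda\ge2$, the active ones can be simulated from $H^1u^1+\eta\zeta$. Here and below, $\zeta$ denotes a fresh standard normal vector.

The matrix $H^0_{O_0}$ has $d-|A_0|=(p_1-p_0+o(1))m$ more columns than rows. The matrix $H^1_{O_1}$ has $r_*=|A_1|-d\in[r,3r]$ more rows than columns. Both have full rank almost surely.

Let the $r_*$ orthonormal rows of $P$ span the left null space of $H^1_{O_1}$. Define

$$
M=\sqrt d\,PH^1_T,\qquad\Gamma_h=\sigma_h^{-1}(H^h_{O_h})^+H^h_T\Lambda_h,\qquad\Gamma=\begin{pmatrix}\Gamma_0\\\Gamma_1\end{pmatrix}.
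$$

Up to known shifts,

$$
\begin{aligned}
H^0u^0&=\sigma_0H^0_{O_0}(g^0+\Gamma_0x),\\
H^1u^1&=\sigma_1H^1_{O_1}(g^1+\Gamma_1x)+d^{-1/2}P^TM\Lambda_1x.
\end{aligned}\tag{S2}
$$

By (G1), $\|\Gamma_0\|$ is bounded by a constant depending on $\pi$, with probability tending to one. By (G2),

$$
\|\Gamma_1\|=O_P\Big(\lambda^{-1/2}\big\{\sqrt{m\mu}/r+\sqrt{m/r}\big\}\Big)=O_P(\lambda^{-1/4}\log q)=o_P(1).
$$

So for some $C_0=C_0(\pi)$, the event

$$
\mathcal E=\{|T|\ge c_1\mu,\ \|\Gamma\|\le C_0\}
$$

has probability tending to one.

On $\mathcal E$, the vector $(g^0,g^1)+\Gamma x$ can be simulated from $x'=x+\zeta/C_0$. To do so, add to $\Gamma x'$ independent Gaussian noise with covariance $I-\Gamma\Gamma^T/C_0^2$. The last term of (S2), together with the noise $\eta\zeta$, can similarly be simulated from

$$
U=M\Lambda_1x+\eta\zeta\in\mathbb R^{r_*}.
$$

Thus, on $\mathcal E$, the selector's input is a randomized function of $(\mathcal G,H,x',U)$. This conclusion does not depend on the law of $M$, provided that $M$ is generated from $\mathcal G$ and independent randomness.

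### Step 3: inserting LWE samples

Let $\ell=\lceil q^{\epsilon/4}\rceil$. Take $Q$ as in the assumption, with $K'$ so large that $Q\ge q/\eta$.

Let $\mathbf S,\mathbf C$ be uniform $\ell\times q$ matrices over $\mathbb Z_Q$, and let $\mathbf E$ have independent $N(0,\ell/Q^2)$ entries. Replacing one row at a time shows that the $q\times q$ matrix

$$
\mathbf V=\mathbf S^T\mathbf C/Q+\mathbf E\bmod1\tag{S3}
$$

is computationally indistinguishable from a uniform matrix with entries in $[0,1)$.

Given a matrix $\mathbf V$ of either kind, run the following experiment.

1. Draw $z\sim\nu$ by rejection sampling. Draw $u^0,u^1$, the base responses and $H$.
2. Restrict $\mathbf V$ to its leading $r_*\times|T|$ block, and put $N=\lfloor q^3M\Lambda_1\rfloor$ entrywise.
3. Replace $M$ by $q^{-3}(N+\mathbf V)\Lambda_1^{-1}$. Leave $(I-P^TP)H_T^1$ and the rest of $H$ unchanged.
4. Generate the check responses with the new $H$, and run the selector. The raw data $\mathbf Y$ can be simulated from $(\Sigma,W)$.

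Suppose $\mathbf V$ is uniform. The original $M$ is standard Gaussian and independent of the unchanged parts of $H$. The replacement only resamples the fractional parts of at most $q^2$ independent normal variables, each with standard deviation at least $q^3/2$. So the experiment is within $O(1/q)$ of the true one in total variation.

### Step 4: loss of information

Now suppose $\mathbf V$ has the form (S3). Restrict $\mathbf S,\mathbf C,\mathbf E$ to the block used, and condition on them and on $\mathcal G,H,N$. The conditional law of $x$ is still that of Step 1.

With probability tending to one, the entries of $N$ are at most $q^4/2$ in absolute value, and those of $\mathbf E$ are at most $q/Q$. We work on this event and on $\mathcal E$. Write

$$
U=q^{-3}J+q^{-3}\mathbf Ex+\eta\zeta,\qquad J=(N+\mathbf V-\mathbf E)x.
$$

The middle term has norm at most $1/Q\le\eta/q$. Dropping it changes the law by $O(1/q)$ in total variation.

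Modulo 1, the vector $J$ is determined by $\mathbf Cx\bmod Q$. Its entries are at most $q^5$ in absolute value. So the number of its possible values is at most

$$
Q^\ell q^{6r_*}\le\exp\{18\delta\mu+o(\mu)\}.
$$

From $x'$ alone, each sign can be guessed with probability at most some $\vartheta=\vartheta(\pi)<1$. By independence, any guess based on $x'$ equals $x$ with probability at most $\vartheta^{|T|}$.

Choose $c_2>0$ so small that a Hamming ball of radius $c_2|T|$ contains at most $\vartheta^{-|T|/2}$ points. Take a union bound over the values of $J$ and the points of this ball. Any guess based on $(x',J)$ then lies within distance $c_2|T|$ of $x$ with probability at most

$$
\exp\{18\delta\mu+o(\mu)-\tfrac12c_1\mu\log(1/\vartheta)\}.
$$

This tends to zero for $\delta=c_1\log(1/\vartheta)/72$.

The selector's output yields a guess of $x$, and each wrong sign implies a selection error. Consider the efficient test that accepts when $\mathcal E$ holds and the selector makes fewer than $c_1c_2\mu$ errors. Under (S3), it accepts with probability $o(1)$. By LWE the same holds for uniform $\mathbf V$, and hence in the true experiment. There $P(\mathcal E)\to1$, which proves (ii) with $c=c_1c_2/2$. ∎

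## S4. An inefficient decoder

**Lemma S1.** *Fix $L\ge1$. If $K$ is large enough, there is a rule $\hat z(\Sigma,W)$, which may abstain, with two properties.*

*(a) Uniformly over all true patterns, it returns a wrong pattern with probability $O(q^{-L})$.*

*(b) Uniformly over $z\in\mathcal Z$, it returns $z$ with probability tending to one.*

*Proof.* Put $\tau=q^{-L-2}$. Outside an event of probability $O(q^{-L})$, the following hold.

- $\|H\|\le3$, and the Gram matrix of $(u^0,v)/\sqrt d$ has eigenvalues in $[1/2,2]$.
- For all $i,j$, we have $|\xi_i^0|\le\log q$, $|\xi_i^1|\le q$ and $|W_{ij}-\xi_i^{z_{ij}}|\le\eta q$.
- For all $i$, we have $|\xi_i^1-\xi_i^0|\ge\tau$.
- For all distinct $i,i'\le d$, we have $|u_i^0u_{i'}^1-u_{i'}^0u_i^1|\ge\tau$.

The last property holds because each determinant is $\sqrt\lambda$ times a standard Laplace variable.

Call a pair *close* if its responses differ by at most $2\eta q$. On the event above, and for large $K$, the close pairs are exactly those of type 00 or 11.

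**A short list.** A *candidate* labels each close pair 00 or 11, and every other pair 01 or 10. Give the two options for each pair weights that sum to one.

- If the pair is not close, making response $j$ active has weight $W_{ij}^2/(W_{i1}^2+W_{i2}^2)$.
- If the pair is close, the label 00 has weight $1-\lambda^{-1/2}$ when both $|W_{i1}+W_{i2}|\le\log q$ and $|W_{i1}-W_{i2}|\le\eta\log q$. Otherwise it has weight $\lambda^{-1/2}$.

Let $w_i$ be the weight of the true label, computed by the formula for the true type. Base pairs are independent. Check pairs are independent given the base variables, and for them we condition on a Gram matrix as above. We claim that in both cases

$$
\mathrm Ew_i^{-1/4}\le1+O(\lambda^{-1/2}).\tag{S4}
$$

For a mixed pair, let $\varrho$ be the inactive response divided by the active one. This is a Cauchy variable with location and scale $O(\lambda^{-1/2})$, so $P(|\varrho|>y)=O(\lambda^{-1/2}/y)$. Integrating the bound $w_i^{-1/4}\le1+\min(\varrho^2,|\varrho|^{1/2})$ gives (S4).

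A 00 pair violates one of the two inequalities with probability $e^{-\Omega(\log^2q)}$. An 11 pair satisfies both with probability $O(\log^2q/\lambda)$, since its sum and difference are independent. In either exceptional case $w_i^{-1/4}=\lambda^{1/8}$. As $\lambda\ge q^\epsilon$, (S4) follows.

Let $\mathcal L$ be the set of candidates whose product of weights is at least $e^{-C_1\mu}$. Then $|\mathcal L|\le e^{C_1\mu}$. For a large absolute constant $C_1$, (S4) and Markov's inequality give $P(z\notin\mathcal L)=O(q^{-L})$.

**The test.** For a candidate $z'$, put $A'=A_1(z')$. For $i\in A'$, let $y_i$ be the first response of pair $i$ that $z'$ declares active. Accept $z'$ if:

1. $|A'|\ge d+r$;
2. $|y_i|>2\log q$ for at least two base pairs in $A'$;
3. some $w\in\mathbb R^d$ satisfies $|(Fw)_i-y_i|\le\eta q$ for all $i\in A'$.

Return an accepted member of $\mathcal L$ with the largest $|A'|$. Abstain if there is none.

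Call $z'$ *false* if some $y_i$ is in truth an inactive response. A candidate that is not false differs from $z$ only by relabelling some 11 pairs as 00. If it is accepted, so is $z$, using $w=u^1$, and $z$ is preferred. Moreover, any $z\in\mathcal Z$ is accepted with probability tending to one. It remains to rule out false candidates.

**False candidates.** Condition on $u^0,u^1,\xi^0,\xi^1$ and the $\zeta_{ij}$. These determine $W$ and $\mathcal L$. Fix a false $z'\in\mathcal L$ satisfying conditions 1 and 2.

For $i\in A'$, set $\Delta_i=\xi_i^0-\xi_i^1$ if $y_i$ is truly inactive, and $\Delta_i=0$ otherwise. The two base pairs $i_1,i_2$ from condition 2 have $\Delta_{i_1}=\Delta_{i_2}=0$. Let $H'$ and $\Delta'$ be the parts of $H$ and $\Delta$ belonging to check pairs in $A'$. Put $O'=\{1,\dots,d\}\setminus A'$.

Suppose condition 3 holds and $\|H\|\le3$. Define $\phi\in\mathbb R^d$ to equal $\Delta$ on the base pairs in $A'$, and $w-u^1$ on $O'$. Then

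$$
\|H'\phi-\Delta'\|\le\eta q^2.
$$

Either some base entry of $\Delta$ has size at least $\tau$, or $\|\Delta'\|\ge\tau$. In both cases $|\phi_j|\ge\tau/q$ for some $j\notin\{i_1,i_2\}$. Hence column $H'_j$ lies within $\eta q^3/\tau$ of

$$
\mathcal V_j=\mathrm{span}\Big(\{H'_i:i\in O'\setminus\{j\}\},\ \ \Delta'-\sum_{i\in A',\,i\le d,\,i\ne j}\Delta_iH'_i\Big).
$$

This space has codimension at least $|A'|-d-1\ge r-1$. It does not depend on columns $j,i_1,i_2$.

For each fixed $j$, condition also on all columns of $H$ other than these three. Each row of the three remaining columns is a $N(0,I_3/d)$ vector conditioned on its inner products with the corresponding parts of $u^0$ and $u^1$. It therefore varies along their normalized cross product.

By the determinant bound, the $j$th coordinate of that unit vector has size at least $\tau/q^2$. So the entries of $H'_j$ are conditionally independent normals with a common standard deviation of at least $\tau/q^3$. Projecting onto $\mathcal V_j^\perp$ gives

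$$
P\{\mathrm{dist}(H'_j,\mathcal V_j)\le\eta q^3/\tau\}\le(\eta q^6/\tau^2)^{r-1}.
$$

Take $K\ge2L+10+2(C_1+2)/\delta$. Since $r-1\ge\delta\mu/(2\log q)$, the right side is at most $e^{-(C_1+2)\mu}$. A union bound over $j$ and $\mathcal L$ leaves at most $e^{-\mu}$. ∎

## S5. Proofs of the remaining statements

### From the decoder to the posterior

Apply Lemma S1 with $L=a+4$ to every row of model (2.1). Let $\mathcal B$ be the event that, for some row, the decoder returns a pattern with posterior probability below $1-q^{-2}$. On $\mathcal B$, the posterior probability that some returned pattern is wrong exceeds $q^{-2}$. Hence, under (2.1),

$$
P(\mathcal B)\le q^2\cdot p\cdot O(q^{-L})=O(q^{-2}).\tag{S5}
$$

Consider a row whose true pattern $z$ has posterior probability at least $1-q^{-2}$. Its PIPs are within $q^{-2}$ of $z$, and its inactive coefficients have median zero.

For an active response $k$, the law of $\sqrt\lambda b_k$ given $(\Sigma,z,W)$ is $N(m_k,\varsigma_k^2)$ with $0<\varsigma_k^2\le\Sigma_{kk}$. The upper bound holds because $W_k$ estimates $\sqrt\lambda b_k$ with error variance $\Sigma_{kk}$. Given $(\Sigma,z)$, the ratio $m_k/\varsigma_k$ is therefore centered normal with variance at least $\lambda-1\ge1$.

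So, outside an event of probability $O(1/q)$, we have $\Phi(|m_k|/\varsigma_k)>1/2+q^{-2}$ for all active $k$. One sign then has posterior probability above $(1-q^{-2})(1/2+q^{-2})>1/2$, and the median is nonzero. Thus the posterior median of this row has support $z$.

### Proof of Theorem 3.3(i) and (iii)

For $p=1$, the prior on patterns is at least $\Pi_0/4$. By (S1) and (S5), the event $\mathcal B$ has probability $O(q^{-1/2})$ when $z\sim\nu$. Lemma S1(b) and the preceding argument give (i).

For (iii), choose the heavier label in each pair. By (S4), $P(w_i\le1/2)=O(\lambda^{-1/2})$. This gives $O(q/\sqrt\lambda)$ expected errors for every true pattern.

The final assertion follows because $P(\mathcal Z)\to1$ when $\lambda\le q^{1-\epsilon}$. ∎

### Proof of Theorem 3.2

By (S1), we can write $\Pi_0=\theta\nu+(1-\theta)\nu'$ for a probability law $\nu'$. Mark each predictor that is on with probability $\theta$. Draw its pattern from $\nu$ if it is marked, and from $\nu'$ otherwise. This reproduces (2.1).

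Given $\pi^{(\alpha)}$, the first predictors of the $G\ge q^2$ groups are on independently with probability $\pi^{(\alpha)}/2$. So at least $q^{7/4}$ predictors are on with probability tending to one. Hence some predictor is marked with probability tending to one.

Consider the first marked predictor. By Lemma S1(b) and (S5), with probability tending to one its PIPs are within $q^{-2}$ of its true pattern, and its posterior median has that support. A procedure completing either task therefore recovers this pattern, apart from an event of probability $o(1)$.

Such a procedure gives a selector for Theorem 3.3. Place the selector's input in the first marked row. The location of that row and the other patterns are independent of the input, so by averaging they can be fixed in the circuit. Simulate the other rows from (2.2), and the regression residuals from $\Sigma$.

By Theorem 3.3(ii), this selector recovers the pattern with probability $o(1)$. ∎

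### Proof of Proposition 3.4

The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Write $e=e'+\kappa^{-1/2}\zeta$ with independent Gaussian terms, and reveal $e'$ and $b$. What remains are the independent observations $\sqrt\lambda z_kb_k+\kappa^{-1/2}\zeta_k$.

Let $J$ count the indices with $|b_k|\le(\kappa\lambda)^{-1/2}$. Each of their labels can be guessed with probability at most some $\vartheta(\pi)<1$. So exact recovery has probability at most $\mathrm E\vartheta^J$.

We have $\mathrm EJ\asymp q/\sqrt{\kappa\lambda}\gg\kappa$. Expand the indicator of $\{|b_k|\le(\kappa\lambda)^{-1/2}\}$ in orthonormal Hermite polynomials, with coefficients $f_j$. By the Schur product theorem, each entrywise power $\Sigma^{\circ j}$ has norm at most $\|\Sigma\|$. Therefore

$$
\mathrm{Var}\,J=\sum_{j\ge1}f_j^2\,\mathbf 1^T\Sigma^{\circ j}\mathbf 1\le\kappa q\sum_{j\ge1}f_j^2\le\kappa\,\mathrm EJ.
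$$

By Chebyshev's inequality, $J\to\infty$ in probability. ∎
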